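# The self-normalized confidence interval for a scalar parameter under arbitrary variance profiles

Claude

*Autonomous unpublished manuscript*

**Abstract**: The self-normalized confidence interval of Shao (2010) needs no tuning parameter, but its critical values presume that variance accumulates at a constant rate. We study how far the interval can fail otherwise. The parameter is scalar, and the scaled recursive estimates are assumed to converge to a Brownian motion run on an arbitrary clock that is independent of it. This covers means of series with trending, breaking or exogenous random volatility, and means with symmetric stable limits. For every such clock, the limiting self-normalized ratio exceeds $c$ with probability at most $\exp\{-(c-\sqrt{12})/2\}$. Neither constant can be improved in a bound of this form. Consequently, the asymptotic non-coverage of the unmodified interval is at most 4.31 times the nominal level, and a closed-form critical value restores nominal coverage. As the level tends to zero, the worst-case inflation factor converges to $e^{5/6}/2\approx1.15$. Among Bartlett fixed-$b$ tests, only the self-normalized case $b=1$ has a bounded factor. At the 5% level we show that the worst case lies between 8% and 20%, but we do not determine it.

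## 1 Introduction

The variability of a long time series is seldom constant. Take $X_t=\theta+\sigma(t/n)e_t$, $t=1,\dots,n$, where $(e_t)$ is stationary with mean zero and $\sigma(\cdot)$ is unknown. Let $\hat\theta_t$ be the mean of the first $t$ observations. The self-normalized interval for $\theta$ is

$$\hat\theta_n\pm c\,(W_n/n)^{1/2},\qquad W_n=n^{-2}\sum_{t=1}^nt^2(\hat\theta_t-\hat\theta_n)^2. \tag{1}$$

It goes back to Kiefer, Vogelsang and Bunzel (2000) and Lobato (2001), and Shao (2010) extended it to general recursive estimates. If $\sigma(\cdot)$ is constant, the limiting coverage is free of nuisance parameters and $c$ can be read from a table. Otherwise it depends on the entire function $\sigma(\cdot)$.

This loss of pivotality is well documented. Casini (2024) derived the non-pivotal fixed-$b$ limit under nonstationarity. Rho and Shao (2015) approximated the self-normalized limit by a wild bootstrap, and Zhao and Li (2013) used a different normalization for modulated series. For change point testing, Heinrichs and Mies (2026) constructed statistics whose limits are invariant to a change of time. With infinite variance, McElroy and Politis (2002) turned to subsampling. These works do not bound the error made by someone who simply keeps using (1).

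For Student's statistic such a bound is known. Bakirov and Székely (2006) proved that equal variances are least favourable at the 5% level and below. Ibragimov and Müller (2010) made this the basis of a method for heterogeneous dependent data, in which the user selects a number of groups. At a fixed sample size, Pötscher and Preinerstorfer (2018) gave general conditions under which some critical value controls the size of an autocorrelation robust test.

We show that (1) has a robustness property of the Bakirov–Székely type. Constant variance is not least favourable, but it is so up to a bounded factor, uniformly over all variance profiles and all levels. We also find the exact limit of this factor at small levels. Shao (2010) described the form of $W_n$ as somewhat arbitrary. Our results give a reason to prefer it, because the factor is unbounded for every shorter Bartlett bandwidth. The proof expresses the rejection probability through a string loaded with point masses, a classical device (Gantmacher and Krein 2002). An exact identity for the solutions of the string equation then removes the variance profile.

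Throughout, $B$ is a standard Brownian motion, $B^0(r)=B(r)-rB(1)$, and $Z,Z_0,Z_1,\dots$ are independent standard normal variables. The total mass of a measure $\nu$ is written $|\nu|$.

Section 2 gives the inequality, its consequences for coverage and the comparison with other fixed-$b$ tests. Section 3 finds the limiting inflation factor. Section 4 contains a finite sample version and numerical bounds, and Section 5 concludes. Two proofs are in the appendix.

## 2 Methodology

Let $\hat\theta_t$ be any estimate of $\theta\in\mathbb R$ computed from the first $t$ of $n$ observations. The data may form a triangular array.

**Assumption 2.1.** There are constants $a_n>0$ and a nonnegative, nondecreasing, right continuous process $A$ on $[0,1]$, independent of $B$ and with $0<A(1)<\infty$, such that
$$a_n^{-1}\lceil nr\rceil(\hat\theta_{\lceil nr\rceil}-\theta)\to B\{A(r)\}.$$
The convergence is that of finite-dimensional distributions, for $r$ in a subset of $(0,1]$ that has Lebesgue measure one and contains 1.

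The stationary setting of Shao (2010) has $A(r)$ proportional to $r$. Neither $A$ nor $a_n$ has to be known.

We call a finite nonzero measure $\nu$ on $[0,1]$ a *variance profile*, and put
$$S(r)=B(\nu[0,r]),\qquad Y(r)=S(r)-rS(1),\qquad \tau(\nu)=\frac{|S(1)|}{\{\int_0^1Y(r)^2dr\}^{1/2}}.$$
The denominator is positive almost surely, because $Y(r)$ has positive variance for $0<r<1$. Define
$$\alpha_0(c)=P\{\tau(\text{Lebesgue})>c\},\qquad \alpha^*(c)=\sup_\nu P\{\tau(\nu)>c\}.$$
Thus $\alpha_0(c)$ is the nominal non-coverage of (1), and $\alpha^*(c)$ is its worst case.

If $\nu_k\to\nu$ weakly, then $\tau(\nu_k)\to\tau(\nu)$ almost surely by bounded convergence. Hence $P\{\tau(\nu)>c\}\le\liminf_k P\{\tau(\nu_k)>c\}$. The supremum is therefore unchanged if it is taken only over profiles with finitely many atoms in $(0,1)$ and no other mass, or only over smooth positive densities.

**Theorem 2.1.** *For every $c>0$,*
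$$\alpha^*(c)\le \exp\{-(c-\sqrt{12})/2\}\qquad\text{and}\qquad \alpha^*(c)\le4.31\,\alpha_0(c). \tag{2}$$
*If $\kappa>0$ and $\alpha^*(c)\le\exp\{-\kappa(c-c_0)\}$ for all $c>0$, then $c_0\ge\sqrt{12}$ and $\kappa\le1/2$.*

The first inequality says that $\tau(\nu)$ is stochastically smaller than $\sqrt{12}+\chi^2_2$ for every $\nu$.

**Theorem 2.2.** *Under Assumption 2.1, for every $c>0$,*
$$\limsup_{n\to\infty}P\{n(\hat\theta_n-\theta)^2>c^2W_n\}\le\lim_{c'\uparrow c}\alpha^*(c').$$
*In particular, the interval (1) with the usual critical value, $\alpha_0(c)=\alpha$, has asymptotic non-coverage at most $4.31\alpha$. With $c=\sqrt{12}+2\log(1/\alpha)$, it has asymptotic coverage at least $1-\alpha$.*

**Remark 2.1.** In the model of Section 1, suppose that the partial sums of $e_t$ satisfy a functional central limit theorem with long-run variance 1. Suppose also that $\sigma$ has bounded variation and $\int\sigma^2>0$. Summation by parts then gives Assumption 2.1 with $A(r)=\int_0^r\sigma^2$. By conditioning, $\sigma$ may be random if it is independent of $(e_t)$.

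Infinite variance is also allowed. Let $X_t-\theta$ be a finite moving average, with nonzero coefficient sum, of independent identically distributed symmetric variables attracted to a stable law of index $\gamma<2$. The partial sums converge in finite-dimensional distributions to a symmetric stable process. This process is $B\{A(r)\}$ with $A$ a stable subordinator of index $\gamma/2$.

For nonlinear estimates, Assumption 2.1 allows the variance of the influence terms to vary. It does not in general allow the slope of an estimating equation to vary, as happens for a median under changing scale.

### 2.1 Proof of the inequality

We use two known formulas. The first is due to Craig (1991):
$$P(|Z|>x)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{x^2}{2\cos^2\vartheta}\Big)d\vartheta,\qquad x\ge0. \tag{3}$$
The second (Gel'fand and Yaglom 1960) states that, for a step function $q\ge0$,
$$E\exp\Big\{-\frac12\int_0^1q\,(B^0)^2\Big\}=y(1)^{-1/2},\qquad y''=qy,\quad y(0)=0,\quad y'(0)=1. \tag{4}$$
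For $q\equiv a^2$ the right side equals $L(a)=(a/\sinh a)^{1/2}$.

Since $B(1)$ is independent of $B^0$, we have $\alpha_0(c)=(2/\pi)\int_0^{\pi/2}L(c/\cos\vartheta)\,d\vartheta$. The substitution $c/\cos\vartheta=c+t$ gives
$$\alpha_0(c)=(8/\pi)^{1/2}e^{-c/2}\,E\Big[\Big\{\Big(1+\frac{Z^2}{c}\Big)\Big(1+\frac{Z^2}{2c}\Big)\big(1-e^{-2(c+Z^2)}\big)\Big\}^{-1/2}\Big]. \tag{5}$$
This stationary law was studied by Abadir and Paruolo (1997).

Let $I(s)=(2/\pi)\int_0^{\pi/2}\cos^s\vartheta\,d\vartheta$ and $\omega(s)=(1+s)^{1/2}I(s)$ for $s\ge0$.

**Lemma 2.1.** *Let $\lambda_1,\dots,\lambda_k\ge0$, $\Pi=\prod_i(1+\lambda_i)$ and $s=\sum_i\lambda_i/(1+\lambda_i)$. Then*
$$I(k)\,\Pi^{-1/2}\le P\Big(Z_0^2>\sum_i\lambda_iZ_i^2\Big)\le I(s)\,\Pi^{-1/2}.$$
*The function $\omega$ decreases from $\omega(0)=1$ to the limit $(2/\pi)^{1/2}$.*

*Proof.* By (3), the probability is $(2/\pi)\int_0^{\pi/2}\prod_i(1+\lambda_i/\cos^2\vartheta)^{-1/2}d\vartheta$. For $z\ge1$,
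$$(1+\lambda)z^{\lambda/(1+\lambda)}\le1+\lambda z\le(1+\lambda)z,$$
the first inequality being that of the weighted arithmetic and geometric means. This gives both bounds.

The Wallis relation $(1+s)I(s)I(s+1)=2/\pi$ shows that $\omega(s)^2=(2/\pi)I(s)/I(s+1)$. The ratio $I(s)/I(s+1)$ decreases because $I$ is log-convex. It lies between 1 and $I(s)/I(s+2)=(s+2)/(s+1)$. $\diamondsuit$

Now fix $c>0$ and a profile consisting of atoms $\nu_1,\dots,\nu_m>0$. Stretch the time axis to $[0,c]$, so that the atoms lie at $0<x_1<\dots<x_m<c$. The jumps $\xi_j$ of $S$ are independent $N(0,\nu_j)$. Thus $\xi$ is standard normal for the inner product $\langle\xi,\tilde\xi\rangle=\sum_j\xi_j\tilde\xi_j/\nu_j$.

For $\xi\in\mathbb R^m$, put $\rho=c^{-1}\sum_j\xi_j$ and define a continuous function $F$ by
$$F'(x)=\sum_{x_j\le x}\xi_j-\rho x,\qquad\int_0^cF=c\rho .$$
Then $\tau(\nu)^2=c^3\rho^2/\int_0^cF'^2$. So $\tau(\nu)>c$ if and only if
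$$Q(\xi):=c\rho^2-\int_0^cF'^2>0.$$
Since $F'(0)=F'(c)=0$, integration by parts shows that the associated bilinear form is
$$Q(\xi,\tilde\xi)=\sum_jF(x_j)\tilde\xi_j. \tag{6}$$

The form $Q$ is negative definite on the hyperplane $\rho=0$. If it has no positive eigenvalue, then $P\{\tau(\nu)>c\}=0$, and we discard this case. Otherwise it has exactly one. Multiplying $\nu$ by a constant does not change the law of $\tau(\nu)$, so we take this eigenvalue to be 1.

Scale its eigenvector to have $\rho=1$, and denote the corresponding $F$ by $f$. By (6), the eigenvector is $\xi_j^*=\nu_jf(x_j)$. Hence, in the sense of measures,
$$f''=f\nu-1,\qquad f'(0)=f'(c)=0,\qquad \int_0^cf=c,\qquad\sum_j\nu_jf(x_j)=c. \tag{7}$$

Let $u_L$ and $u_R$ be the continuous piecewise linear solutions of $u''=u\nu$ with
$$u_L(0)=1,\quad u_L'(0)=0,\qquad u_R(c)=1,\quad u_R'(c)=0.$$
Both are at least 1, with $u_L$ nondecreasing and $u_R$ nonincreasing. Their Wronskian $\Omega=u_L'u_R-u_Lu_R'$ is a positive constant. Put
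$$p_L=\frac{u_L'}{u_L},\qquad p_R=-\frac{u_R'}{u_R},\qquad\mu_L(x)=\frac{\int_0^xu_L}{u_L(x)},\qquad\mu_R(x)=\frac{\int_x^cu_R}{u_R(x)},$$
$$g=\frac{u_Lu_R}{\Omega}=\frac1{p_L+p_R}.$$
All these functions are nonnegative. Formulas involving derivatives are understood away from the atoms. Solving the boundary value problem in (7) by variation of constants gives
$$f=g(\mu_L+\mu_R)>0,\qquad f'=p_Lf-\mu_L=\mu_R-p_Rf. \tag{8}$$
In particular, the numbers $w_j=\nu_jf(x_j)/c$ are positive and sum to one. Finally, set
$$\varphi(x)=\log\{u_L(x)u_R(x)\}-c.$$

**Lemma 2.2.** *The number $s=\sum_j\nu_jg(x_j)-1$ is nonnegative, and*
$$P\{\tau(\nu)>c\}\le\frac{\omega(s)\,e^{-c/2}}{\sum_jw_je^{\varphi(x_j)/2}}. \tag{9}$$

*Proof.* Let $-\lambda_1,\dots,-\lambda_{m-1}$ be the other eigenvalues of $Q$. Let $-\beta_1,\dots,-\beta_{m-1}$ be the eigenvalues of its restriction to $\rho=0$. With both lists ordered, interlacing gives $\lambda_k\ge\beta_k>0$.

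The hyperplane $\rho=0$ is orthogonal to the vector $(\nu_1,\dots,\nu_m)$. The squared cosine of the angle between this vector and $\xi^*$ is $c^2/(|\nu|J)$, where $J=\sum_j\nu_jf(x_j)^2$. The adjugate of $\mathrm{Id}-Q$ is $\prod_k(1+\lambda_k)$ times the orthogonal projection onto $\xi^*$. Its diagonal entry in the direction $(\nu_1,\dots,\nu_m)$ is $\prod_k(1+\beta_k)$. Therefore
$$\prod_k(1+\lambda_k)=\frac{|\nu|J}{c^2}\prod_k(1+\beta_k). \tag{10}$$

For real $z$, let $u_z$ solve $u''=zu\nu$ with $u(0)=1$ and $u'(0)=0$. Put $\Omega(z)=u_z'(c)$. This is a polynomial of degree $m$, with $\Omega(z)=z|\nu|+O(z^2)$ and $\Omega(1)=\Omega$.

Take an eigenvector $\xi$ of the restricted form, with eigenvalue $-\beta$. By (6), $F(x_j)+\beta\xi_j/\nu_j$ does not depend on $j$. After this constant is subtracted from $F$, we have $F''=-\beta^{-1}F\nu$ and $F'(0)=F'(c)=0$. So $F$ is a nonzero multiple of $u_{-1/\beta}$, and $\Omega(-1/\beta)=0$. It follows that the $\beta_k$ are distinct and that
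$$\Omega(z)=z|\nu|\prod_k(1+z\beta_k). \tag{11}$$

Integrating $(u_z'u_R-u_zu_R')'=(z-1)u_zu_R\,\nu$ over $[0,c]$ gives $\Omega(z)-\Omega(1)=(z-1)\int u_zu_R\,d\nu$. Hence $\Omega'(1)=\int u_Lu_R\,d\nu=(1+s)\Omega$. Comparison with the logarithmic derivative of (11) yields
$$s=\sum_k\frac{\beta_k}{1+\beta_k},\qquad\text{so that}\qquad 0\le s\le\sum_k\frac{\lambda_k}{1+\lambda_k}.$$
By (10), (11) and the Cauchy–Schwarz inequality,
$$(1+s)\prod_k(1+\lambda_k)=c^{-2}\int f^2d\nu\int u_Lu_R\,d\nu\ \ge\ e^c\Big\{\sum_jw_je^{\varphi(x_j)/2}\Big\}^2.$$
Since $I$ is decreasing, Lemma 2.1 now gives (9). $\diamondsuit$

It remains to bound $\varphi$ from below without reference to $\nu$. Define $V(\mu)=\mu^3/6-3\mu/2$ and
$$\Delta_L(x)=\frac12\int_0^xp_L(\mu_L-1)^2(\mu_L+2),\qquad\Delta_R(x)=\frac12\int_x^cp_R(\mu_R-1)^2(\mu_R+2).$$

**Lemma 2.3.** *At every point of $[0,c]$,*
$$\varphi=V(\mu_L)+V(\mu_R)+\tfrac12g(\mu_L+\mu_R)^2+\Delta_L+\Delta_R. \tag{12}$$

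*Proof.* We have $\mu_L'=1-p_L\mu_L$. With (8), this gives $(f\mu_L)'=f-\mu_L^2$. Therefore
$$\begin{aligned}\{\log u_L-V(\mu_L)-\tfrac12f\mu_L\}'&=p_L-\tfrac12(\mu_L^2-3)(1-p_L\mu_L)-\tfrac12(f-\mu_L^2)\\&=\tfrac32-\tfrac12f+\tfrac12p_L(\mu_L-1)^2(\mu_L+2).\end{aligned}$$
The expression in braces is continuous and vanishes at 0. Thus
$$\log u_L(x)=\tfrac32x-\tfrac12\int_0^xf+V(\mu_L(x))+\tfrac12f(x)\mu_L(x)+\Delta_L(x).$$
Add the reflected identity for $u_R$, and use $\int_0^cf=c$ and $f=g(\mu_L+\mu_R)$. $\diamondsuit$

*Proof of Theorem 2.1.* The minimum of $V$ on $[0,\infty)$ is $V(\sqrt3)=-\sqrt3$. The last three terms in (12) are nonnegative, so $\varphi\ge-\sqrt{12}$. Since $\omega\le1$, (9) gives the first inequality in (2).

Dropping the last factor in (5) and applying Jensen's inequality gives
$$\alpha_0(c)\ge(8/\pi)^{1/2}e^{-c/2}\{(1+1/c)(1+1/(2c))\}^{-1/2}.$$
For $c\ge\sqrt{12}$ it follows that $\exp\{-(c-\sqrt{12})/2\}\le4.31\,\alpha_0(c)$. For smaller $c$, we have $4.31\,\alpha_0(c)\ge4.31\,\alpha_0(\sqrt{12})\ge1$. This proves the second inequality.

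A single atom at $1/2$ gives $\tau=\sqrt{12}$ almost surely, which forces $c_0\ge\sqrt{12}$. By (5),
$$\alpha_0(c)\sim(8/\pi)^{1/2}e^{-c/2}\qquad(c\to\infty), \tag{13}$$
which forces $\kappa\le1/2$. $\diamondsuit$

### 2.2 Comparison with other fixed-b tests

For a mean, $2W_n$ is the Bartlett estimate with bandwidth $n$ (Kiefer and Vogelsang 2002). With bandwidth $bn$, $0<b\le1$, the absolute $t$-ratio corresponds to the functional
$$\tau_b(\nu)=\frac{|S(1)|}{\|Y\|_b},\qquad\|y\|_b^2=\frac1b\int_{\mathbb R}\{y(r+b)-y(r)\}^2dr,$$
where $y=0$ outside $[0,1]$; see Kiefer and Vogelsang (2005) for constant variance. Note that $\tau_1=\tau/\sqrt2$. Define $\alpha_{0,b}$ and $\alpha_b^*$ as before, with $\tau_b$ in place of $\tau$.

**Theorem 2.3.** *For each $b\in(0,1)$ there is $\eta>0$ such that $\alpha_b^*(c)\ge\alpha_{0,b}(c)^{1-\eta}$ for all large $c$. Hence, for $b\in(0,1]$,*
$$\sup_{c>0}\frac{\alpha_b^*(c)}{\alpha_{0,b}(c)}<\infty\quad\text{if and only if}\quad b=1.$$

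The proof, given in the appendix, also explains the result. Concentrating the variance on a fine grid removes high-frequency noise from the normalizer. It also adds to $Y$ a sawtooth proportional to $S(1)$. In the tail exponent, these two effects cancel to leading order when $b=1$. When $b<1$ the first one dominates.

**Remark 2.2.** The equal-weighted cosine test (Lazarus, Lewis, Stock and Watson 2018) can also have an unbounded factor. It refers $S(1)/(K^{-1}\sum_{k=1}^K\Lambda_k^2)^{1/2}$ to the $t_K$ law, where $\Lambda_k=\sqrt2\int\cos(\pi kr)\,dS(r)$. Let $K=2m-1\ge3$, and place equal atoms at the points $(j-1/2)/m$. Then $\Lambda_m=0$ and $\Lambda_{2m-k}=-\Lambda_k$. The statistic is therefore distributed as $\{K/(K-1)\}^{1/2}t_{(K-1)/2}$, and more than half of the degrees of freedom are lost. For $K=5$, a nominal 1% test rejects with probability 6.9%. For (1), the corresponding probability is below 3.9% under every profile.

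## 3 Theoretical extensions

The factor 4.31 has to allow for a single atom, which matters only at large levels. At small levels, the terms of (12) that we discarded determine the worst case exactly.

**Theorem 3.1.** *As $c\to\infty$,*
$$\alpha^*(c)\sim(2/\pi)^{1/2}e^{5/6}e^{-c/2},\qquad\text{and hence}\qquad\frac{\alpha^*(c)}{\alpha_0(c)}\to\frac{e^{5/6}}2=1.150\ldots.$$
*The limit is attained by the profiles $\nu_c$ consisting of Lebesgue measure on $[1/c,1-1/c]$ and an atom of mass $1/c$ at each end of that interval.*

It follows that, as $\alpha\to0$, the smallest $c$ with $\alpha^*(c)\le\alpha$ exceeds the stationary critical value by only $5/3-2\log2+o(1)\approx0.28$.

*Proof of Theorem 3.1.* We begin with the lower bound. For $c>2$, under $\nu_c$ and with $Z=B(1)$,
$$\int_0^1Y^2=\frac{2Z^2}{3c^3}+\int_{1/c}^{1-1/c}(B^0)^2.$$
In (4), take $q=a^2c^2$ on $[1/c,1-1/c]$ and $q=0$ elsewhere. Then
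$$y(1)=\frac{2\cosh\{a(c-2)\}+(a+1/a)\sinh\{a(c-2)\}}c\le\frac{(1+a)^2e^{a(c-2)}}{2ac}.$$
By (3),
$$P\{\tau(\nu_c)>c\}\ge\frac2\pi\int_0^{\pi/2}\frac{(2ac)^{1/2}}{1+a}e^{-a(c-2)/2}d\vartheta,\qquad a=\frac{\{1-2/(3c)\}^{-1/2}}{\cos\vartheta}.$$
Put $\vartheta=t/\sqrt c$. For fixed $t$, we have $a\to1$ and $a(c-2)/2=c/2-5/6+t^2/4+o(1)$. Fatou's lemma gives
$$\liminf_{c\to\infty}e^{c/2}P\{\tau(\nu_c)>c\}\ge\frac{\sqrt2}\pi e^{5/6}\int_0^\infty e^{-t^2/4}dt=(2/\pi)^{1/2}e^{5/6}.$$

For the upper bound, take any atomic profile, normalized as in Section 2.1, and fix $0<\varepsilon<1/4$. We call an atom

- *high* if $\varphi(x_j)>2$;
- *bad* if $\varphi(x_j)\le2$ and $g(x_j)<1/2-2\varepsilon$;
- *good* otherwise.

At an atom that is not high, (12) and $V\ge-\sqrt3$ imply
$$\mu_L,\mu_R<4,\qquad\Delta_L,\Delta_R<6. \tag{14}$$
Write $M=\mu_L+\mu_R$. By convexity, $V(\mu)\ge-1/3-\mu$ for $\mu\ge0$. So at a good atom,
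$$\varphi\ge-\tfrac23-M+(\tfrac14-\varepsilon)M^2\ge-\tfrac53-64\varepsilon. \tag{15}$$

We next show that the bad atoms have small total weight. Let $K\subset[0,c]$ be an interval of length $\varepsilon$, and put $\delta=\varepsilon^2/2$. Let $\Delta_L(K)$ and $\Delta_R(K)$ denote the absolute increments of $\Delta_L$ and $\Delta_R$ over $K$.

Truncate $\mu_L$ to $[1-\delta,1+\delta]$. The truncated function changes by at most $2\delta$ over $K$. Almost everywhere, its derivative is $1-p_L\mu_L$ where $|\mu_L-1|<\delta$, and zero elsewhere. Hence the integral of $p_L$ over $K\cap\{|\mu_L-1|<\delta\}$ is at most $(\varepsilon+2\delta)/(1-\delta)$. Its integral over the rest of $K$ is at most $\Delta_L(K)/\delta^2$. The same holds for $p_R$. Since $1/g=p_L+p_R$, we obtain
$$\int_K\frac{dx}g\le2\varepsilon+3\varepsilon^2+\frac{\Delta_L(K)+\Delta_R(K)}{\delta^2}.$$

On the other hand, $|g'|=|p_L-p_R|/(p_L+p_R)\le1$. If $K$ contains a bad atom, then $g<1/2-\varepsilon$ on $K$, and the left side is at least $2\varepsilon+4\varepsilon^2$. In that case
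$$\Delta_L(K)+\Delta_R(K)\ge\varepsilon^6/4.$$

Cut the interval spanned by the atoms that are not high into pieces of length $\varepsilon$, with at most one shorter piece left over. By (14), the increments of $\Delta_L$ and $\Delta_R$ over the whole interval sum to less than 12. So at most $48\varepsilon^{-6}+1$ pieces contain a bad atom.

Let $x'\le x''$ be the first and last bad atoms in such a piece. By (7), (8) and (14),
$$\sum_{x'\le x_j\le x''}\nu_jf(x_j)=x''-x'+f'(x''+)-f'(x'-)\le\varepsilon+\mu_R(x'')+\mu_L(x')<9.$$
Therefore
$$\sum_{\text{bad}}w_j\le\frac{9(48\varepsilon^{-6}+1)}{c}. \tag{16}$$

If the high atoms have total weight above $1/3$, then (9) gives $e^{c/2}P\{\tau(\nu)>c\}\le3/e$. This is smaller than $(2/\pi)^{1/2}e^{5/6}$.

Otherwise, (8) and (14) give $1+s=c\sum_jw_j/M(x_j)\ge c/12$. For large $c$, (9), (15) and (16) then yield
$$e^{c/2}P\{\tau(\nu)>c\}\le\frac{\omega(c/12-1)\,e^{5/6+32\varepsilon}}{1-9(48\varepsilon^{-6}+1)/c}.$$
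The right side does not depend on $\nu$. Letting $c\to\infty$ and then $\varepsilon\to0$ proves the first assertion. The second follows from (13). $\diamondsuit$

## 4 Finite sample performance

For means of Gaussian scale mixtures, no limit theorem is needed.

**Proposition 4.1.** *Let $X_t=\theta+\sigma_tZ_t$, $t=1,\dots,n$, with $n\ge2$. Assume that $(\sigma_1,\dots,\sigma_n)$ is independent of $(Z_1,\dots,Z_n)$ and is almost surely not the zero vector. If $\hat\theta_t$ is the recursive mean, then for every $c>0$,*
$$P\{n(\hat\theta_n-\theta)^2>c^2W_n\}\le\exp\Big\{\sqrt3-\frac c2\Big(1+\frac{c^2}{12n^2}\Big)^{-1/2}\Big\}.$$

*Proof.* Condition on the $\sigma_t$, and let $\nu$ have mass $\sigma_t^2$ at $(t-1/2)/n$. Put $S_t=\sum_{j\le t}(X_j-\theta)$. We may realize $S$ with $S(r)=S_t$ for $|r-t/n|<1/(2n)$. Direct integration gives
$$\int_0^1Y^2=\frac1n\sum_{t=1}^n\Big(S_t-\frac tnS_n\Big)^2+\frac{S_n^2}{12n^2}.$$
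Thus $\tau(\nu)^{-2}=W_n/\{n(\hat\theta_n-\theta)^2\}+1/(12n^2)$, and Theorem 2.1 applies. $\diamondsuit$

This includes independent normal, Student, Laplace and Cauchy errors with arbitrary unequal scales.

Lower bounds on $\alpha^*$ come from $m$ equal atoms at the points $(j-1/2)/m$. Diagonalizing the sum in the last display shows that, for $c^2<12m^2$, this profile has rejection probability
$$P\Big(Z_0^2>\sum_{k=1}^{m-1}\lambda_kZ_k^2\Big),\qquad\lambda_k=\frac{c^2}{(4m^2-c^2/3)\sin^2\{\pi k/(2m)\}}.$$
Table 1 combines the lower bound of Lemma 2.1 with the upper bound (2). Its entries are evaluations of these formulas, not simulations.

**Table 1.** Bounds on the worst-case non-coverage. The last column is $\{\sqrt{12}+2\log(1/\alpha)\}^2$, rounded up.

| Approximate nominal $\alpha$ | Usual $c^2$ | Lower bound on $\alpha^*(c)$ | Upper bound on $\alpha^*(c)$ | A $c^2$ valid for all profiles |
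|---|---|---|---|---|
| 0.10 | 28.3 | 0.205 ($m=2$) | 0.396 | 65.2 |
| 0.05 | 45.5 | 0.081 ($m=3$) | 0.194 | 89.5 |
| 0.01 | 100 | 0.014 ($m=4$) | 0.039 | 160.7 |

The lower bounds show that some enlargement of the usual critical values is necessary for validity under all profiles. At the 5% level, our closed-form value lengthens the interval by 40%. We do not claim that it is the smallest valid value.

## 5 Conclusions

For a scalar parameter, the self-normalized interval loses its pivotal limit under an exogenous change of clock, but it keeps its level up to a universal factor. The factor is at most 4.31, and it tends to $e^{5/6}/2$ at small levels. Nominal coverage can be guaranteed without estimating the volatility, the tail index or the rate of convergence. No other Bartlett fixed-$b$ test has a bounded factor.

Two questions are left open. The first is the exact value of $\alpha^*(c)$ at conventional levels, where Table 1 leaves a substantial gap. The second is whether the matrix-normalized statistic for a vector parameter also has a bounded inflation factor when the covariance matrix varies arbitrarily in time.

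## 6 Appendix

*Proof of Theorem 2.2.* Let $S_n(r)=a_n^{-1}\lceil nr\rceil(\hat\theta_{\lceil nr\rceil}-\theta)$ and $Y_n(r)=S_n(r)-n^{-1}\lceil nr\rceil S_n(1)$. The event of non-coverage is $\{S_n(1)^2>c^2\int_0^1Y_n^2\}$. Put $S=B\circ A$ and $Y(r)=S(r)-rS(1)$. For $R>0$, define
$$D_n=\int_0^1\min(Y_n^2,R),\qquad D=\int_0^1\min(Y^2,R).$$

Let $h$ be bounded and continuous, and let $k\ge0$ be an integer. Write $D_n^k$ as a $k$-fold integral. Assumption 2.1 and dominated convergence give $E[h\{S_n(1)\}D_n^k]\to E[h\{S(1)\}D^k]$. Since $0\le D_n\le R$, the pair $(S_n(1),D_n)$ converges in distribution to $(S(1),D)$.

By the portmanteau theorem, the upper limit of the non-coverage probability is at most $P\{S(1)^2\ge c^2D\}$. As $R\to\infty$, this decreases to $P\{S(1)^2\ge c^2\int Y^2\}$. Conditioning on $A$ bounds the last probability by $\alpha^*(c')$ for every $c'<c$. The remaining statements follow from (2), whose right sides are continuous in $c$. $\diamondsuit$

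*Proof of Theorem 2.3.* Let $k=\lfloor1/b\rfloor$ and $d=1-kb$. Cut $[0,1]$ into two families of intervals:
$$[jb,\,jb+d],\quad0\le j\le k;\qquad[jb+d,\,(j+1)b],\quad0\le j<k.$$
The first family is omitted if $d=0$. Within each family, stack the translated restrictions of a function $y$ into a vector-valued function $\mathbf y$. Then $b\|y\|_b^2$ is the sum over the two families of $\int\mathbf y^\top T\mathbf y$. Here $T$ is the tridiagonal matrix with diagonal entries 2 and adjacent entries $-1$, of order $k+1$ or $k$.

List the eigenvalues of these matrices as $\ell_i$, and let $d_i\in\{d,b-d\}$ be the corresponding interval lengths. Then $\sum_id_i=1$ and $\sum_id_i\ell_i=2$. Put
$$m_1=\sum_id_i\ell_i^{1/2},\qquad m_3=\sum_id_i\ell_i^{3/2}.$$
Chebyshev's sum inequality gives $m_3\ge2m_1$.

Write $B^0=G+H$, where $H$ interpolates $B^0$ linearly between the cut points. The process $G$ consists of independent Brownian bridges on the intervals. Moreover, $G$, $H$ and $Z=B(1)$ are independent.

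By Anderson's (1955) inequality, shifting a centred Gaussian vector cannot increase its probability of lying in a symmetric convex set. Together with $P(|Z|>x)\le e^{-x^2/2}$ and (4), this gives
$$\alpha_{0,b}(c)\le Ee^{-c^2\|G\|_b^2/2}=\prod_iL\{cd_i(\ell_i/b)^{1/2}\}=\exp\Big\{-\frac{cm_1}{2\sqrt b}+O(\log c)\Big\}. \tag{17}$$

For the lower bound on $\alpha_b^*$, fix $\kappa\in(0,1)$ and put $h=\kappa\sqrt b/c$. Divide each interval of length $d_i$ into $n_i=\lceil d_i/h\rceil$ equal cells, of length $h_i$. Let $\nu$ place the length of each cell at its midpoint. If $\hat r$ denotes the nearer endpoint of the cell containing $r$, then almost everywhere
$$Y(r)=G(\hat r)+Z(\hat r-r)+H(\hat r).$$

The first two terms are orthogonal for $\|\cdot\|_b$. Indeed, $G(\hat r)$ vanishes on the half cells next to the cut points. Elsewhere it is constant on intervals over which $\hat r-r$ has mean zero. The entries of $T$ sum to 2, so $\|\hat r-r\|_b^2\le h^2/6$.

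Put $c_1=c+1$. For large $c$, the triangle inequality shows that $\tau_b(\nu)>c$ whenever
$$Z^2(1-c_1^2h^2/6)>c_1^2\|G(\hat r)\|_b^2,\qquad|Z|\ge1,\qquad\sup|H|\le c^{-3}. \tag{18}$$
The third event is independent of the other two, and its probability is at least a constant times $c^{-6k}$. Given $G$, the first two events are nested. So their joint probability is at least $P(|Z|\ge1)$ times the probability of the first.

After diagonalization, the first event has the form in Lemma 2.1, with the $O(c)$ weights
$$\lambda_{ij}=\frac{v_i^2}{4\sin^2\{\pi j/(2n_i)\}},\quad1\le j<n_i,\qquad v_i^2=\frac{c_1^2\ell_ih_i^2}{b(1-c_1^2h^2/6)}\to\frac{\kappa^2\ell_i}{1-b\kappa^2/6}.$$
With $\psi_i=2\operatorname{arsinh}(v_i/2)$, the product formula for Chebyshev polynomials gives
$$\prod_j(1+\lambda_{ij})=\frac{\sinh(n_i\psi_i)}{n_i\sinh\psi_i}\le e^{n_i\psi_i}.$$
The lower bound in Lemma 2.1 and (18) now yield
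$$\liminf_{c\to\infty}\frac{\log\alpha_b^*(c)}c\ge-\frac{\Gamma(\kappa)}{2\sqrt b},\qquad\Gamma(\kappa)=\frac2\kappa\sum_id_i\operatorname{arsinh}\Big\{\frac{\kappa\ell_i^{1/2}}{2(1-b\kappa^2/6)^{1/2}}\Big\}.$$

As $\kappa\to0$,
$$\Gamma(\kappa)=m_1+\frac{\kappa^2}{24}(2bm_1-m_3)+O(\kappa^4).$$
Since $b<1$ and $m_3\ge2m_1$, we can choose $\kappa$ with $\Gamma(\kappa)<m_1$. Comparison with (17) proves the first assertion, for any $0<\eta<1-\Gamma(\kappa)/m_1$. The case $b=1$ is Theorem 2.1. $\diamondsuit$
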